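# A Short Proof of Convergence for Reinforcement Learning in Perfect-Information Games

Claude

*Autonomous unpublished manuscript*

Key words: reinforcement learning, extensive-form games, backward induction

JEL Classification: C73, D83

## Abstract

Pak (2006) gave conditions under which players who always take an action of highest valuation learn to play a subgame-perfect Nash equilibrium (SPNE) of a finite perfect-information game, both in frequency and in probability. We derive his result from three union bounds and an elementary law of large numbers. No independence between the valuations at a node is needed. Two of his printed hypotheses are too weak if read literally. We give a counterexample for each and prove the corrected statements.

## 1 Introduction

A player can learn an extensive-form game without ever forming a strategy for it. She attaches a valuation to each action, takes the action that looks best when her turn comes, and revises her valuations in the light of her payoffs. Pak [6] showed that a broad class of such rules leads to subgame-perfect play. The fraction of periods in which a SPNE path is played tends to one almost surely, and the probability of playing such a path tends to one.

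Pak's proof obtains exploration from a product of conditional probabilities and the conditional Borel–Cantelli lemma. It then carries two statements through an induction on subgames, one about frequencies and one about the conditional probability of a whole equilibrium path. Martingale convergence and Kronecker's lemma connect the two, and the strong Markov property is invoked to pass between periods and visits to a node.

This paper replaces those steps by counting. Exploration follows because finitely many sets of density zero cannot cover a set of positive density. The induction carries frequencies alone, so the probability of a path is never factored. Convergence in probability is deduced afterwards by bounded convergence. The law of large numbers that we need is proved from a second moment.

Pak's main theorem has two forms, and our results for them are as follows.

* **Additively separable valuations (his Theorem 2).** We prove both conclusions, for his whole class of games and in every subgame. Pak describes his independence assumption as covering different actions, and his proof uses it across nodes, but his formula covers only actions at the same node. We follow the description. With the formula alone the theorem is false (Proposition 1).
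* **General valuations (his Theorem 6).** We drop his independence assumption. We prove convergence in frequency as stated, and convergence in probability as stated whenever the SPNE path is unique. With several SPNE paths, convergence in probability is false as stated (Proposition 2). We prove it for the whole class of games when the assumptions condition on the history at arrival at a node, rather than at the previous visit.

The model, and the plan of proving exploration before arguing backward, are Pak's. Jehiel and Samet [2] and Laslier and Walliser [3] had treated particular updating rules. Pak credits [2] with the use of a stability theorem, and conditioning on arrival is implicit in its treatment of subgames. Backward induction on frequencies is also used for tree search by Lisý et al. [4], and exploration through random valuations is studied for bandits by May et al. [5]. Our proof of the law of large numbers is Rajchman's [8]. Pak and Xu [7] published a later version of [6]. We have seen only its abstract, so our comparisons and counterexamples refer to [6] alone.

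Section 2 sets out the model, Section 3 states the results for additively separable valuations, and Section 4 concludes. Appendix A proves the general results and deduces the separable case. Appendix B proves the one lemma used.

## 2 The Model

Let $\mathcal G$ be a finite perfect-information game. Its set of actions $A$ includes a null action $a_0$ leading to the root. Action $a$ leads to the node $\zeta(a)$, and $A_z$ is the set of actions available at node $z$. A terminal node $z$ has payoff vector $u(z)$. Put $C=1+\max_{i,z}|u^i(z)|$.

The game is played in periods $t=1,2,\dots$. Each action $b$ has a random valuation $v_t(b)$. At each node reached, the mover takes an action of highest valuation, with ties broken arbitrarily. The resulting path is $\xi_t$, and the valuations and paths are adapted to the history $(\mathcal F_t)$. Let $N_t(a)$ count the plays of $a$ through period $t$, and let $\tau_n^a$ be the period of its $n$-th play, with $\tau_0^a=0$. Null sets are ignored throughout.

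Call $a$ *recurrent* if $N_t(a)\to\infty$ almost surely. A recurrent action *pays* the constant $u$ if, almost surely, the fraction of its plays in which the player who takes it receives $u$ tends to one.

Let $\Gamma$ be the class of games in which, whenever one player is indifferent between two terminal nodes, all players are. For $\mathcal G\in\Gamma$, define payoff vectors $U(a)$ backward. If $\zeta(a)$ is terminal, let $U(a)=u(\zeta(a))$. Otherwise call $b\in A_{\zeta(a)}$ *optimal* if it maximizes the mover's coordinate of $U(b)$, and a *mistake* if it does not. By the definition of $\Gamma$, all optimal $b$ have the same vector $U(b)$, and this vector is $U(a)$.

By backward induction, the SPNE are exactly the profiles that use only optimal actions. Let $\Xi_a$ be the set of paths that contain $a$ and then follow a SPNE path of the subgame at $\zeta(a)$. These are the paths through $a$ with no mistake after $a$, and each yields $U(a)$. With $I$ denoting an indicator, put $S_t(a)=\sum_{s\le t}I(\xi_s\in\Xi_a)$. The two conclusions sought are

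$$
S_t(a)/N_t(a)\to1\quad\text{almost surely as }t\to\infty, \tag{1}
$$

$$
P(\xi_{\tau_n^a}\in\Xi_a)\to1\quad\text{as }n\to\infty. \tag{2}
$$

## 3 Additively Separable Valuation Process

A valuation process is *additively separable* if $v_t(b)=f_t(b)+g_t(b)$, where the empirical term $f_t(b)$ lies between the mover's least and greatest payoffs and the error term $g_t(b)$ has full support given $\mathcal F_{t-1}$. The following assumptions apply to all $a\in A$ and $b\in A_{\zeta(a)}$.

**Assumption (A1′).** *Given $\mathcal F_{t-1}$, the valuation $v_t(b)$ is independent of the event $\{a\in\xi_t\}$.*

**Assumption (A2).** *For each Borel set $B$, $P(v_{t+1}(b)\in B\mid\mathcal F_t)=P(v_t(b)\in B\mid\mathcal F_{t-1})$ on $\{b\notin\xi_t\}$.*

**Assumption (A3).** *For each $\varepsilon>0$, $P(|g_t(b)|>\varepsilon\mid\mathcal F_{t-1})\to0$ on $\{N_t(b)\to\infty\}$.*

**Assumption (A4).** *If $b$ pays $u$, then $f_t(b)-u\to0$, either almost surely or in the conditional sense of (A3).*

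Assumptions (A2) and (A3) are Pak's, and (A4) is implied by his. Assumption (A1′) holds if the valuations of the different actions, and any tie-breaking draws, are independent given the history. Indeed, whether $a$ is played is then decided by the history and by the draws at nodes before $\zeta(a)$.

### 3.1 An Example of an Additively Separable Valuation Process

Pak's displayed assumption (A1) asks only that two valuations at the same node be conditionally independent. The next example shows why it must be read as applying across nodes. It is not used in the convergence proof.

Let $\mathcal G(x)\in\Gamma$ be the following one-player game. The player first chooses $L$, which ends the game with payoff $1$, or $R$. After $R$ she chooses $\ell$, with payoff $0$, or $r$, with payoff $x$.

**Proposition 1.** *In $\mathcal G(2)$, there is an additively separable process that satisfies (A2)–(A4), has conditionally independent valuations at each node, and never plays the SPNE path.*

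*Proof.* Let $f_t(L)=1$ and let the other empirical terms be $0$. Given the history, let the two errors at each node be independent centered normals, with $g_t(b)$ of variance $1/(1+N_{t-1}(b))$. Then (A2) and (A3) hold.

The events $\{g_t(R)>g_t(L)\}$ and $\{g_t(\ell)>g_t(r)\}$ both have conditional probability $1/2$. Couple the two nodes so that these events coincide. Whenever $R$ is chosen the first event occurs, so $\ell$ is chosen next. Thus the SPNE path $Rr$ is never played. Every action that is played yields exactly its empirical term, so (A4) holds, also in Pak's form. □

### 3.2 Main Results for Additively Separable Valuation Process

**Theorem 1.** *In any finite perfect-information game, an additively separable process satisfying (A1′), (A2) and (A3) makes every action recurrent.*

**Theorem 2.** *If in addition $\mathcal G\in\Gamma$ and (A4) holds, then (1) and (2) hold for every $a\in A$.*

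The case $a=a_0$ is Pak's Theorem 2, and the other cases are its extension to subgames. Both theorems follow from Theorems 3–5 in Appendix A.

To see the idea, call a valuation optimistic if it is at least $C$. An action played infinitely often is optimistic at a vanishing fraction of the visits to its node. An abandoned action keeps its last distribution, so it is optimistic at a positive fraction of the visits. But whenever any action is optimistic, the chosen one is too. Hence no action is abandoned. Next, if mistakes are rare below a node, each action at the node pays its backward-induction value. The mover then usually ranks these actions correctly, so mistakes are rare at the node as well.

## 4 Concluding Remarks

Exploration and convergence in frequency can be settled one node at a time, with time measured in visits to that node. Convergence in probability requires us to compare the visits to different nodes. This comparison takes one identity, equation (6) below, and it is the only place where multiple equilibrium paths cause difficulty.

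## A General Valuation Process

We now drop additive separability. For a recurrent action $a$, let $\mathcal H_n^a$ be the information on which its $n$-th play is conditioned. We treat two conventions at once.

* *Departure conditioning*, which is Pak's: $\mathcal H_n^a=\mathcal F_{\tau_{n-1}^a}$.
* *Arrival conditioning*: $\mathcal H_n^a$ consists of the events $\bigcup_t(F_t\cap\{\tau_n^a=t\})$ with $F_t\in\mathcal F_{t-1}$. It records the period of the $n$-th play and the history before that period.

In both cases $\mathcal F_{\tau_{n-1}^a}\subset\mathcal H_n^a\subset\mathcal F_{\tau_n^a}$. Write $P_n^a=P(\,\cdot\mid\mathcal H_n^a)$. Lemma B.1 then applies to any events $E_n\in\mathcal F_{\tau_n^a}$: almost surely, if $P_n^a(E_n)$ converges, its limit is the density of the set of $n$ for which $E_n$ occurs.

For $b\in A_{\zeta(a)}$, let $w_n(b)=v_{\tau_n^a}(b)$ be the valuation of $b$ at the $n$-th visit to its node. Fix one convention. The following assumptions apply to all recurrent $a$ and all $b,c\in A_{\zeta(a)}$. We keep Pak's labels, omitting his independence assumption (GA1).

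**Assumption (GA2).** *For each Borel set $B$, $P_{n+1}^a(w_{n+1}(b)\in B)=P_n^a(w_n(b)\in B)$ on $\{b\notin\xi_{\tau_n^a}\}$.*

**Assumption (GA3).** *Almost surely, $P_n^a(w_n(b)\ge C)\to0$ if and only if $N_t(b)\to\infty$.*

**Assumption (GA4).** *If $b$ pays $u$ and $c$ pays $u'<u$, then $P_n^a(w_n(b)>w_n(c))\to1$ almost surely.*

**Theorem 3.** *In any finite perfect-information game, under either convention, (GA2) and (GA3) imply that every action is recurrent.*

*Proof.* The null action is recurrent, so it suffices to show that if $a$ is recurrent, then so is each $b\in A_{\zeta(a)}$. Fix a sample point outside a null set, and let $J$ be the set of actions at $\zeta(a)$ that are played infinitely often.

The sequence $P_n^a(w_n(b)\ge C)$ has a limit $d(b)$: it tends to zero by (GA3) if $b\in J$, and it is eventually constant by (GA2) otherwise. By Lemma B.1, $d(b)$ is the density of $O(b)=\{n:w_n(b)\ge C\}$.

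From some visit on, the chosen action belongs to $J$, and its valuation is at least that of $b$. So all but finitely many elements of $O(b)$ lie in $\bigcup_{c\in J}O(c)$, and

$$
d(b)\le\sum_{c\in J}d(c)=0. \tag{3}
$$

By (GA3), $b$ is played infinitely often. □

**Theorem 4.** *Let $\mathcal G\in\Gamma$, assume (GA2)–(GA4), and let $a\in A$.*

*(i) Under either convention, (1) holds.*

*(ii) Under arrival conditioning, (2) holds. Under departure conditioning, (2) holds if the subgame at $\zeta(a)$ has a unique SPNE path.*

*Proof.* Every action is recurrent by Theorem 3. Let $M_n^a$ be the event that a mistake is chosen at the $n$-th visit to $\zeta(a)$, and put $q_n^a=P_n^a(M_n^a)$.

(i) We argue from the leaves to the root. If $\zeta(a)$ is terminal, then $S_t(a)=N_t(a)$. Otherwise suppose that (1) holds for every $b\in A_{\zeta(a)}$. Each such $b$ then pays the mover's coordinate of $U(b)$. Fix an optimal $b^*\in A_{\zeta(a)}$. An action can be chosen only if its valuation is at least that of $b^*$, so (GA4) gives

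$$
q_n^a\le\sum_{\text{mistakes }b\in A_{\zeta(a)}}P_n^a\big(w_n(b)\ge w_n(b^*)\big)\to0\quad\text{almost surely.} \tag{4}
$$

A path through $a$ that is not in $\Xi_a$ has a mistake at $\zeta(a)$ or at a later node. Hence

$$
N_t(a)-S_t(a)\le\sum_{n\le N_t(a)}I(M_n^a)+\sum_{b\in A_{\zeta(a)}}\big(N_t(b)-S_t(b)\big). \tag{5}
$$

Almost surely, the first sum is $o(N_t(a))$ by (4) and Lemma B.1. So is the second, by the induction hypothesis and $N_t(b)\le N_t(a)$. This proves (1), and it establishes (4) at every decision node.

(ii) Let $\zeta(c)$ be a decision node of the subgame at $\zeta(a)$, so that every path through $c$ contains $a$. For $n\ge2$ and $k\ge1$, define

$$
B_{n,k}=\begin{cases}\{\tau_k^c=\tau_n^a\}&\text{under arrival conditioning,}\\ \{\tau_{k-1}^c=\tau_{n-1}^a\}&\text{under departure conditioning.}\end{cases}
$$

Then $B_{n,k}\in\mathcal H_k^c$. In the first case this is because, on $\{\tau_k^c=t\}$, the event says that $N_{t-1}(a)=n-1$. In the second it is because $\{\sigma=\tau\}\in\mathcal F_\sigma$ for stopping times $\sigma,\tau$.

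For each $n$, at most one $B_{n,k}$ occurs, and its index $k$ is at least $N_{\tau_{n-1}^a}(c)$, which tends to infinity with $n$. By (4) and bounded convergence,

$$
P\Big(\bigcup_k(B_{n,k}\cap M_k^c)\Big)=E\Big[\sum_kI(B_{n,k})\,q_k^c\Big]\to0. \tag{6}
$$

Under arrival conditioning, the event in (6) says that $\xi_{\tau_n^a}$ has a mistake at $\zeta(c)$. Summing over the finitely many $c$ gives (2).

Under departure conditioning, we show that $P(c\in\xi_{\tau_n^a})\to1$ for each successive $c$ along the unique SPNE path, starting from the trivial case $c=a$. Suppose this holds for $c$, with $\zeta(c)$ a decision node. With probability tending to one, $c$ is played in both periods $\tau_{n-1}^a$ and $\tau_n^a$. These are then consecutive plays of $c$, so a mistake at $\zeta(c)$ in the second of them implies the event in (6). Hence, with probability tending to one, an optimal action follows $c$ in period $\tau_n^a$. By uniqueness, it is the next action on the path. At the end of the path we obtain (2). □

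Generic games have a unique SPNE path, so Theorem 4 contains Pak's Corollary 7. The next result completes the proof of Theorems 1 and 2.

**Theorem 5.** *An additively separable process satisfying (A1′), (A2) and (A3) satisfies (GA2) and (GA3) under arrival conditioning. If it also satisfies (A4), then it satisfies (GA4).*

*Proof.* Let $a$ be recurrent, let $b\in A_{\zeta(a)}$, and put $\mu_t(B)=P(v_t(b)\in B\mid\mathcal F_{t-1})$. For $F\in\mathcal F_{t-1}$, the event $D=F\cap\{\tau_n^a=t\}$ is the intersection of $\{a\in\xi_t\}$ with $F\cap\{N_{t-1}(a)=n-1\}\in\mathcal F_{t-1}$. So (A1′) gives $P(D\cap\{v_t(b)\in B\})=E[I(D)\mu_t(B)]$. Summing over $t$ yields

$$
P_n^a(w_n(b)\in B)=\mu_{\tau_n^a}(B). \tag{7}
$$

If $b\notin\xi_{\tau_n^a}$, then $b$ is not played in any period $t$ with $\tau_n^a\le t<\tau_{n+1}^a$. Thus (A2) and (7) give (GA2).

Since $|f_t(b)|\le C-1$ and the error has full support,

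$$
0<\mu_t([C,\infty))\le P(g_t(b)\ge1\mid\mathcal F_{t-1}).
$$

The middle term tends to zero by (A3) if $N_t(b)\to\infty$. Otherwise it is eventually a positive constant by (A2). With (7), this is (GA3).

For (GA4), suppose that $b$ pays $u$. The almost sure form of (A4) implies the conditional form, by a standard fact (compare [1]) that we verify directly. Put $E_t=\{|f_t(b)-u|>\varepsilon\}$, fix $\delta>0$, and let $\sigma_m$ be the first $t\ge m$ with $P(E_t\mid\mathcal F_{t-1})>\delta$. If $f_t(b)\to u$ almost surely, then

$$
\delta P(\sigma_m<\infty)\le\sum_tP(\{\sigma_m=t\}\cap E_t)\le P\Big(\bigcup_{t\ge m}E_t\Big)\to0\quad\text{as }m\to\infty.
$$

So under either form, $P(E_t\mid\mathcal F_{t-1})\to0$ almost surely. By (A3) and (7), $P_n^a(|w_n(b)-u|>2\varepsilon)\to0$ almost surely. Applying this to both actions in (GA4), with $4\varepsilon<u-u'$, proves (GA4). □

Finally, we show that uniqueness cannot be dropped from the second half of Theorem 4(ii). Pak's proof applies an induction hypothesis about the visits to a node along the visits to its parent. But mistakes that are unlikely at each visit may still be concentrated in particular periods.

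**Proposition 2.** *In $\mathcal G(1)$, there is a process satisfying Pak's (GA1)–(GA4), with departure conditioning, for which the probability of a SPNE path in period $m^3+1$ tends to zero as $m\to\infty$.*

*Proof.* Here $C=2$ and the only mistake is $\ell$. Put $\pi_t=1/m$ if the last play of $L$ before period $t$ was in period $m^3$ for an integer $m\ge1$, and put $\pi_t=1$ otherwise. Given the history, let $v_t(L)$ be $1$ with probability $\pi_t$ and $0$ otherwise. Set

$$
v_t(R)=\tfrac12,\qquad v_t(r)=1,\qquad v_t(\ell)=2I(L\in\xi_{t-1}),
$$

with $v_1(\ell)=0$. Thus $L$ is played with conditional probability $\pi_t$, and $\ell$ is played exactly when $R$ is played in the period after $L$.

Once played, $L$ is repeated until the period is a cube. So $L\notin\xi_{m^3}$ requires $R$ in every period of $((m-1)^3,m^3]$. Since $\pi_t\ge1/m$ there, this has probability at most $(1-1/m)^{m^3-(m-1)^3}$, which tends to zero. After $L$ in period $m^3$, the next two paths are $R\ell$ and $Rr$ with probability $(1-1/m)^2$. Hence the paths in periods $m^3,m^3+1,m^3+2$ are $L,R\ell,Rr$ with probability tending to one. This proves the claimed limit. By Fatou's lemma the pattern almost surely occurs infinitely often, so every action is recurrent.

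It remains to check the assumptions. Assumption (GA1), conditional independence of the valuations at a node, holds because one valuation at each node is constant. At the second node, $w_n(\ell)=2$ exactly when $L$ is played in period $\tau_{n-1}^R+1$. Therefore

$$
\rho_n:=P_n^R(w_n(\ell)=2)=\pi_{\tau_{n-1}^R+1}.
$$

The value of $\pi_t$ changes only after a play of $L$. So $\rho_{n+1}\ne\rho_n$ requires a play of $L$ between visits $n-1$ and $n$, and then $\ell$ is chosen at visit $n$. This gives (GA2) at both nodes.

The action $R$ is played only when the last play of $L$ was at a cube, and these cubes tend to infinity. Hence $\rho_n\to0$. This gives (GA4) at the second node. It also gives (GA3) everywhere, since all actions are recurrent and no other valuation reaches $C$. By Lemma B.1, $\ell$ is chosen at a set of visits of density zero. So $L$ and $R$ both pay $1$, and (GA4) is vacuous at the root. □

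## B Stability Lemma

The *density* of a set $O$ of positive integers is $\lim_n|O\cap\{1,\dots,n\}|/n$, when the limit exists.

**Lemma B.1.** *Let $(\mathcal H_n)$ be a filtration, let $E_n\in\mathcal H_{n+1}$, and put $p_n=P(E_n\mid\mathcal H_n)$. Almost surely, if $p_n$ converges, then $\{n:E_n\text{ occurs}\}$ has density $\lim_np_n$.*

*Proof.* Put $D_k=I(E_k)-p_k$ and $T_n=\sum_{k\le n}D_k$. For $j<k$, the variable $D_j$ is $\mathcal H_k$-measurable, so $E[D_jD_k]=0$. Since $|D_k|\le1$, we have $E[T_n^2]\le n$. Thus

$$
E\Big[\sum_m(T_{m^2}/m^2)^2\Big]\le\sum_m m^{-2}<\infty,
$$

and $T_{m^2}/m^2\to0$ almost surely. For $m^2\le n<(m+1)^2$ we have $|T_n-T_{m^2}|\le2m$, so $T_n/n\to0$ almost surely. If $p_n$ converges, its averages have the same limit, and hence so do the averages of $I(E_n)$. □
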